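\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\prem}{\textsc{PreM}}
\newcommand{\bad}{\mathtt{bad}}

\begin{document}

\title{Horn Rewriting of Non-Terminating Datalog Programs with\\ Max, Count and Sum: Tight Quasi-Polynomial Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-mappability (\prem) allows aggregates inside recursive Datalog rules, and it gives a finite evaluation when the fixpoint iteration stops. Once costs are multiplied by probabilities or shares, the iteration need not stop. We determine the worst-case cost of replacing it by a finite monotonic computation, for programs with \textbf{max}, \textbf{count}, \textbf{sum}, lower-bound comparisons, and affine arithmetic with non-negative rational coefficients. Given such a program and a set of candidate facts of bit size $N$, we construct a propositional Horn program of size $N^{O(\log N)}$ that answers a yes/no query exactly on every subset of those facts. No convergence assumption is needed. Conversely, for one program of three rules, $N^{\Omega(\log N)}$ gates are needed even by circuits with arbitrary monotone real gates of fan-in two. Hence no \prem{} program with one cost argument per predicate and a polynomial grounding answers that query in polynomially many steps, whatever its arithmetic. In particular, whether the best total reward of a Markov decision process with non-negative rewards exceeds a threshold, viewed as a function of the available actions, has worst-case monotone circuit complexity $N^{\Theta(\log N)}$.
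\end{abstract}

\noindent\textbf{Keywords:} Datalog, Recursion, Aggregates, Monotone Circuits, Markov Decision Processes.

\section{Introduction}

Aggregates in recursion have become a standard feature of Datalog systems for data analytics, and the case for them rests on monotonicity. Mazuran et al.\ (2013) gave monotonic forms of count and sum. Zaniolo et al.\ (2017) then showed that extrema can be moved into recursive rules without changing the answer, provided that they are \emph{pre-mappable} (\prem). Programs of this kind keep the semantics of Horn clauses, and they can be run in parallel on stale data (Das and Zaniolo 2019).

The fixpoint theorems for \prem{} assume that the iteration stops after finitely many steps. This assumption fails for expected rewards, for ownership through cross-holdings, and for many other sums over cyclic data. The costs then approach their limits without reaching them. Even a comparison that eventually becomes true may take exponentially many steps to do so. Linear programming finds the limits in polynomial time, but it is not a monotonic evaluation of rules. This leaves a basic question for the approach: can such a program be rewritten into one that is still monotonic and terminates quickly?

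We answer this question for programs with max, count and sum, lower-bound comparisons, and affine arithmetic with non-negative coefficients. Let $N$ be the bit size of the set of facts that may occur in the database. We show that every yes/no query of such a program has an exact rewriting into $N^{O(\log N)}$ propositional Horn clauses, with no aggregates and no arithmetic. We also show that the bound is optimal up to the constant in the exponent, even if the rewritten program may compute with arbitrary monotone functions of real numbers. The lower bound holds already for the Bellman equation of a Markov decision process. We know of no earlier subexponential upper bound, or superpolynomial lower bound, on the monotone complexity of that problem.

Section~\ref{sec:examples} presents two motivating programs. Section~\ref{sec:defs} defines the programs and the rewritings, and reduces their evaluation to systems of homogeneous inequalities. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:prem} derives the consequence for \prem{} optimization. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

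\section{Sums and Extrema on Cyclic Data}\label{sec:examples}

In our first example, a fact $\tt act(X,C,Y,Py,Z,Pz)$ describes an action available at node $\tt X$. The action pays $\tt C\ge 0$. It then moves to $\tt Y$ with probability $\tt Py$, moves to $\tt Z$ with probability $\tt Pz$, and otherwise stops.

\begin{example}[Best expected total reward]\label{ex:mdp}
\[
\begin{array}{ll}
\tt (r_1)\ val(X,0)\leftarrow & \tt node(X).\\
\tt (r_2)\ val(X,V)\leftarrow & \tt act(X,C,Y,Py,Z,Pz),\ val(Y,Vy),\ val(Z,Vz),\\
 & \tt V=C+Py*Vy+Pz*Vz.\\
\tt (r_3)\ accept\leftarrow & \tt val(X,V),\ target(X,W),\ V>W.
\end{array}
\]
\end{example}

Let $T$ be the immediate consequence operator, and let $\gamma$ keep only the largest cost at each node. The constraint $\gamma$ is \prem{} when $\gamma(T(I))=\gamma(T(\gamma(I)))$ for all interpretations $I$. This holds here, since larger costs in a body give a larger cost in the head. We may therefore apply $\gamma$ after every step. By the induction in Theorem~1 of Zaniolo et al.\ (2017), the result after $t$ steps is $\gamma(T^{\uparrow t}(\emptyset))$, whether or not the iteration stops.

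Now take one node with one action, which pays $1$ and returns with probability $1-2^{-k}$. Its cost tends to $2^k$. With target $2^{k-1}$, more than $2^{k-1}$ steps pass before $\tt accept$ is derived. With target $2^k$, it is never derived, and the iteration never stops.

In the next example a comparison feeds back into the recursion. The aggregate adds up the largest stake obtained through each intermediary $\tt Z$.

\begin{example}[Control through cross-holdings]\label{ex:control}
\[
\begin{array}{ll}
\tt stake(X,Y,X,S)\leftarrow & \tt owns(X,Y,S).\\
\tt stake(X,Y,Z,S)\leftarrow & \tt total(X,Z,T),\ owns(Z,Y,S1),\ Z\neq X,\ S=T*S1.\\
\tt stake(X,Y,Z,S)\leftarrow & \tt controls(X,Z),\ owns(Z,Y,S),\ Z\neq X.\\
\tt total(X,Y,T)\leftarrow & \tt stake(X,Y,Z,S),\ sum((X,Y),(Z,S),T).\\
\tt controls(X,Y)\leftarrow & \tt total(X,Y,T),\ T>0.5.
\end{array}
\]
\end{example}

Cutting this iteration off at a small tolerance is not safe. One missed $\tt controls$ fact can change other totals by a large amount.

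\section{Fixpoints and Horn Rewritings}\label{sec:defs}

We call a positive Datalog program \emph{additive} when it meets the following conditions. Each derived predicate has at most one cost argument, constrained by max. A head cost is an affine function of the body costs, or a count, or a sum as in Example~\ref{ex:control}. Body costs are otherwise used only in comparisons $y>\theta$ and $y\ge\theta$. All coefficients, constant terms and thresholds are non-negative rationals taken from the program or the database. Both of our examples are additive.

Fix a finite \emph{universe} $U$ of candidate facts, of total bit size $N$. The database is a subset $D\subseteq U$. Instantiating all variables other than the derived costs gives a program of size $N^{O(1)}$ of the following form.

\begin{definition}[Ground additive programs]
A ground additive program has Boolean atoms, which include the facts of $U$, and cost atoms. Its rules have the forms
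\[
p\leftarrow G\qquad\text{and}\qquad (x\ge c+\lambda_1y_1+\dots+\lambda_ky_k)\leftarrow G,
\]
where the guard $G$ is a conjunction of Boolean atoms and comparisons. The iteration starts with the atoms of $D$ true and all costs $0$. At each step, every rule whose guard holds makes its head true, or raises its head cost to the right-hand side if that is larger. A Boolean atom is \emph{derived} if it is true after finitely many steps.
\end{definition}

In this translation, a Boolean atom records whether a cost has been produced at all. A sum uses one cost atom for each key, and a count is a sum of ones.

\begin{definition}[Rewritings]
Let $q$ be a Boolean atom. A \emph{Horn rewriting} for $q$ over $U$ is a propositional Horn program $H$ such that, for every $D\subseteq U$, the program $H\cup D$ derives $q$ exactly when the original program does. A \emph{monotone real circuit} for $q$ (Pudl\'ak 1997) computes the same $0/1$ answer from one $0/1$ input for each fact of $U$. Its gates are arbitrary non-decreasing real functions of two arguments.
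\end{definition}

Unrolling a Horn rewriting of size $s$ gives a circuit of $O(s^2)$ AND and OR gates, which is a special monotone real circuit. We will prove the upper bound for Horn rewritings and the lower bound for monotone real circuits. The first step is to isolate the numerical core of the problem.

\begin{definition}[Cone systems]
A \emph{cone system} is a finite set of inequalities $x_u\ge\lambda x_v+\mu x_w$ with positive rationals $\lambda,\mu$ and $u\notin\{v,w\}$. We allow $v=w$, which gives inequalities with one term. A subsystem is \emph{blocked} if it has no solution in positive reals.
\end{definition}

\begin{proposition}\label{prop:reduce}
Suppose that for every cone system of bit size $N$ we can construct, in time $N^{O(\log N)}$, a Horn program with one input for each inequality that recognizes the blocked subsystems. Then Horn rewritings of additive programs can be constructed in time $N^{O(\log N)}$.
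\end{proposition}

\begin{proof}
\emph{Guards.} Say that a comparison \emph{holds for} a set of cost rules if it becomes true in the iteration of those rules with their guards erased. Let $R_0=\emptyset$. Let $R_{i+1}$ contain the rules whose guards consist of facts of $D$, heads of Boolean rules in $R_i$, and comparisons that hold for the cost rules in $R_i$. These sets increase, so they are stationary after as many stages as there are rules.

The final set consists exactly of the rules that fire in the real iteration. Indeed, once all rules of $R_i$ fire, the real iteration dominates their unguarded iteration, so all rules of $R_{i+1}$ eventually fire. The converse follows by induction on the steps. It therefore suffices to decide, by a Horn program, whether a comparison holds for a given set of unguarded rules. One copy of that program is used for each stage and each comparison.

\emph{Non-strict comparisons.} Suppose that a cost atom first attains its supremum at step $t\ge2$. In the rule responsible, each body atom with a positive coefficient has attained its own supremum by step $t-1$, since otherwise the head would grow further. One of these atoms first attains it at step $t-1$. Hence $t$ is at most the number $n$ of cost atoms.

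Thus $y\ge\theta$ holds exactly when $y>\theta$ holds or $y\ge\theta$ is true at step $n$. The value at step $n$ is the final value of an atom in the program unrolled $n$ times. That value and $\theta$ are multiples of $1/\Delta$, for an integer $\Delta$ of polynomial bit size that does not depend on the set of rules. For $\theta>0$ the second test is therefore a strict comparison with $\theta-1/(2\Delta)$. For $\theta=0$ it is trivial.

\emph{Strict comparisons.} Consider $x_o>\theta$. The suprema of the iteration form the least solution $x^*$ of the rules over $[0,\infty]$. Add a variable $x_0$ fixed at $1$ to carry the constant terms, and drop zero terms. Use fresh variables for partial sums and copies, so that every rule becomes a set of cone inequalities. With each inequality include its weakenings $x_u\ge\lambda x_v$ and $x_u\ge\mu x_w$.

Call $u$ \emph{positive} if $x^*_u>0$. Call it \emph{needed} if it can be reached from $o$ by passing from heads to bodies of inequalities that are present. Both properties are defined by Horn clauses, and the first settles the case $\theta=0$. For $\theta>0$, keep the present inequalities whose head is needed and whose body variables are positive. If $o$ is positive, add $x_0\ge x_o/\theta$. We claim that this subsystem is blocked exactly when $x^*_o>\theta$.

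If $x^*_o\le\theta$, all needed values are finite. Taking $x^*$ on the needed positive variables, and $1$ elsewhere, gives a positive solution. Conversely, take a positive solution and scale it so that $x_0=1$. Change it to $0$ on the variables that are not positive, and to $\infty$ on the positive variables other than $x_0$ that are not needed. The result satisfies all the original rules and has $x_o\le\theta$. Hence $x^*_o\le\theta$.
\end{proof}

\section{Reaching the Limit with Horn Clauses}\label{sec:upper}

Fix a cone system of bit size $N$ with $n\ge2$ variables. We will see that a blocked subsystem comes with a vector $a$ that violates a closed set of its inequalities by a common factor. If there were a solution $b$, a variable minimizing $b_u/a_u$ would give a contradiction. The difficulty is that these numbers have too many digits to be named by Horn atoms. Our program will instead reason about short windows in the binary expansions of the numbers $\ln(b_u/b_v)$, and it will hold only $O(\log n)$ windows at a time.

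\begin{proposition}\label{prop:cert}
In polynomial time we can compute an integer $L=N^{O(1)}$ and a set of \emph{permanent} cone inequalities such that every subsystem $S$ satisfies the following.
\begin{enumerate}
\item[(a)] If $S$ is not blocked, then $S$ and the permanent inequalities have a common positive solution $b$ with $|\ln(b_u/b_v)|<2^L$ for all $u,v$.
\item[(b)] If $S$ is blocked, there are a nonempty set $C$ of variables, a positive vector $a$ with $|\ln(a_u/a_v)|<2^L$, and a number $\xi\ge(1+2^{-L})^2$ with these properties. Each $u\in C$ has a \emph{chosen} inequality $x_u\ge\lambda x_v+\mu x_w$, in $S$ or permanent, with $v,w\in C$ and $\lambda a_v+\mu a_w=\xi a_u$. Give $u$ two arcs, to $v$ and to $w$, with probabilities $\lambda a_v/(\xi a_u)$ and $\mu a_w/(\xi a_u)$. The resulting Markov chain on $C$ is irreducible. If $\pi$ is its stationary distribution, then each arc $e$ that leaves $u$ with probability $p_e$ has \emph{flow} $f_e=\pi_up_e\ge2^{-L}$.
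\end{enumerate}
\end{proposition}

\begin{proof}
If $S$ is not blocked, the polyhedron defined by $S$ and $x\ge1$ is nonempty. By Cramer's rule its vertices have entries at most $2^{L_0}$, where $L_0=N^{O(1)}$. We take $x_u\ge2^{-L_0}x_v$, for all $u\ne v$, as the permanent inequalities. This gives (a).

Let $S$ be blocked, and let $F(x)_u$ be the largest right-hand side of an inequality with head $u$ that is in $S$ or permanent. Brouwer's theorem, applied to $F(x)/\|F(x)\|_1$ on the simplex, gives $F(a)=\xi a$ with $\xi>0$. Since $\xi a_u\ge2^{-L_0}a_v$ for $u\ne v$, the vector $a$ is positive. Then $\xi>1$, for otherwise $a$ would solve $S$. Choose a maximizing inequality for each $u$, and let $C$ be a strongly connected component that no arc leaves.

At the largest entry of $a$ we see that $\xi\le\max(\lambda+\mu)$. Hence all ratios $a_u/a_v$ and all $p_e$ lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Also $\pi_u\ge(\min_e p_e)^n/n$. Finally, $\xi-1$ is a nonzero eigenvalue of a rational matrix of polynomial bit size. Cauchy's root bound gives $\xi-1\ge2^{-N^{O(1)}}$. These bounds do not depend on $S$, so a large enough polynomial $L$ serves for all of them.
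\end{proof}

The flows may have very different magnitudes, and we use them to define a distance on $C$. Let $\rho(u,v)$ be the least power of two $\rho\ge1$ such that $u$ and $v$ are connected, ignoring directions, by arcs of flow at least $1/\rho$. Thus $\rho(u,u)=1$ and $\rho(u,v)\le2^L$. If an arc $e$ leads from $u$ to $v_e$, then $\rho(u,v_e)\le2/f_e$. Put $h=\lceil\log_2n\rceil$.

\begin{proposition}\label{prop:tree}
In case (b) of Proposition~\ref{prop:cert}, the following hold.
\begin{enumerate}
\item[(a)] There is a rooted tree on $C$, of depth at most $h$, such that $\rho(u',v')\le\rho(u,v)$ whenever $u'$ and $v'$ lie on the tree path between $u$ and $v$.
\item[(b)] For each $r\in C$ there is a function $t^r$ on $C$ with $t^r(r)=0$, with $0\le t^r(s)\le n^2\rho(s,r)$ for all $s$, and with
\[
\sum_{e\text{ leaving }u}f_e\,\bigl(t^r(u)-t^r(v_e)\bigr)=1\qquad\text{for all }u\ne r.
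\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Start with singleton trees and process the arcs by decreasing flow. When an arc joins two trees, make the root of the smaller a child of the root of the larger. The depth of a node grows only when the size of its tree at least doubles. The path between $u$ and $v$ lies in the first tree that contains both. All nodes of that tree are connected by arcs of flow at least $1/\rho(u,v)$.

(b) Write $(\mathcal Lg)(u)=\sum_e f_e(g(u)-g(v_e))$, summing over the arcs that leave $u$. Stationarity gives $\sum_u(\mathcal Lg)(u)=0$. Let $t^r(s)$ be the expected sum of $1/\pi_u$ over the visits that the chain, started at $s$, makes before reaching $r$. Then $\mathcal Lt^r$ equals $1$ away from $r$, and therefore equals $1-|C|$ at $r$.

For an arc $e$ from $u$ to $v$, put $g=t^v-t^u$. Then $\mathcal Lg$ equals $|C|$ at $u$, equals $-|C|$ at $v$, and vanishes elsewhere. The maximum of $g$ cannot occur at $v$. If it occurs at a node where $\mathcal Lg=0$, it also occurs at the successors of that node. By irreducibility it occurs at $u$, and likewise the minimum occurs at $v$. The terms of $(\mathcal Lg)(u)$ are thus non-negative, and $\max g-\min g=g(u)-g(v)\le n/f_e$.

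Add these bounds along a simple path from $s$ to $r$ whose flows are at least $1/\rho(s,r)$. The oscillation of $t^r-t^s$ is then at most $n^2\rho(s,r)$. It is also at least $t^r(s)+t^s(r)\ge t^r(s)$.
\end{proof}

\subsection{From Digits to Horn Clauses}

The $i$-th \emph{digit} of a real number $y$ is $\lfloor y/2^i\rfloor\bmod2$. If $|y|<2^L$, all its digits with $i\ge L$ coincide. Let $\kappa$ be the least integer with $2^\kappa\ge100hn^2$. A \emph{position} is an integer $k$ with $-2L-\kappa\le k\le2L$. We introduce three kinds of finite-valued \emph{unknowns}, together with constraints on them.

\begin{enumerate}
\item \emph{Digits.} For each ordered pair $(u,v)$ of variables and each $i\ge-2L-\kappa$ there is a Boolean unknown $\delta_i(u,v)$. It is meant to be the $i$-th digit of $\ln(b_u/b_v)$. All $\delta_i(u,v)$ with $i\ge L$ are one and the same unknown. We require $\delta_i(u,u)=0$. We write $\langle u,v\rangle_k$ for the multiple of $2^k$ whose digits are $\delta_i(u,v)$ for $i\ge k$.

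\item \emph{Windows.} For each pair and each position $k$ there is an unknown with values in $\{0,1\}^\kappa$. It is tied to $\delta_k(u,v),\dots,\delta_{k+\kappa-1}(u,v)$ by $\kappa$ binary constraints, one for each component.

\item \emph{Gates.} Each test below is computed from the digits by a Boolean circuit of fan-in two. Each gate is an unknown, constrained to agree with its predecessors, and the output is constrained to be $1$.
\begin{itemize}
\item For all $u,v,w$ and all positions $k,k',k''$, the \emph{triangle test} checks that
\[
|\langle u,v\rangle_k+\langle v,w\rangle_{k'}-\langle u,w\rangle_{k''}|\le2\cdot2^{\max(k,k',k'')}.
\]
\item For each inequality $x_u\ge\lambda x_v+\mu x_w$, given or permanent, and all positions $k,k'$, the \emph{inequality test} examines $\lambda\exp\langle v,u\rangle_k+\mu\exp\langle w,u\rangle_{k'}$. It accepts if this number is at most $1$, and rejects if it is at least $1+2^{-L}$.
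\end{itemize}
\end{enumerate}

The inequality test has polynomial size. An exponent above a polynomial bound forces rejection, a term with a very negative exponent can be dropped, and the remaining terms are approximated by Taylor series. So there are $N^{O(1)}$ unknowns, each with $N^{O(1)}$ values.

The constraints of an inequality test are \emph{active} when that inequality is in the input subsystem $S$ or is permanent. All other constraints are always active. Put $W=4h+4$. Our Horn program has an atom $\bad(\sigma)$ for each assignment $\sigma$ to at most $W$ unknowns, and the following rules:
\begin{enumerate}
\item[A.] $\bad(\sigma)$ holds if $\sigma$ violates an active constraint. The body of this rule is empty or is one input atom.
\item[B.] $\bad(\sigma)\leftarrow\bad(\sigma')$, for each restriction $\sigma'$ of $\sigma$.
\item[C.] $\bad(\sigma)\leftarrow\bigwedge_c\bad(\sigma\cup\{X\mapsto c\})$, for $|\sigma|<W$ and each unassigned unknown $X$.
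\end{enumerate}
This program can be written down in time $N^{O(W)}=N^{O(\log N)}$. It does not refer to $a$, to the flows, or to the tree, which occur only in its analysis.

\begin{proposition}\label{prop:horn}
The program derives $\bad(\emptyset)$ exactly when $S$ is blocked.
\end{proposition}

\begin{proof}
If $S$ is not blocked, take $b$ from Proposition~\ref{prop:cert}(a) and give all unknowns their intended values. Truncation at position $k$ lowers a number by less than $2^k$, so all active tests accept. By induction on derivations, no restriction of this assignment is bad.

Now let $S$ be blocked, and suppose that $\bad(\emptyset)$ is not derived. Call $\sigma$ \emph{good} if $\bad(\sigma)$ is not derived. Good assignments violate no active constraint, and their restrictions are good. A good assignment to fewer than $W$ unknowns has a good extension to any further unknown.

We proceed in rounds $j=L,L-1,\dots,-2L-\kappa$, writing $E=2^j$. For $u,v\in C$, \emph{the window of $(u,v)$} in round $j$ is the window at the position $k$ with $2^k=E\rho(u,v)$. A value of this window determines a \emph{guess}. This is the unique multiple $y$ of $2^k$ whose digits $k,\dots,k+\kappa-1$ match the window and for which
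\[
d(u,v):=y-\ln(a_u/a_v)\ \in\ [-2^{k+\kappa-1},\,2^{k+\kappa-1}).
\]
We prove the following statement for every round.
\begin{quote}
$(A_j)$ If a good assignment gives values to the window of $(u,v)$ and to a digit $\delta_i(u,v)$ with $i\ge k$, then that digit is the $i$-th digit of the guess.
\end{quote}

For $j=L$ we have $k\ge L$. All the digits concerned are then one unknown, and the window repeats its value. The guess is accordingly $0$ or $-2^k$, so $(A_L)$ holds. Assume now that $(A_j)$ holds.

\medskip\noindent\emph{Step 1: guesses pass the tests.} Consider an active test on at most three pairs from $C$, at their positions in round $j$. Let $\sigma$ be a good assignment to just their windows. We claim that every good extension of $\sigma$ to a gate gives it the value that it has on the guesses. For the input digits this is $(A_j)$. For an inner gate, extend further to its predecessors, apply the induction hypothesis to each, and use the gate constraint. At most $6\le W$ unknowns are involved.

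The output gate can only be given the value $1$, so the guesses pass the test. In a triangle the terms $\ln a$ cancel. Thus every good assignment to the relevant windows satisfies
\begin{equation}\label{eq:tri}
|d(u,v)+d(v,w)-d(u,w)|\le2E\max\{\rho(u,v),\rho(v,w),\rho(u,w)\},
\end{equation}
and also $d(u,u)=0$. The test for the chosen inequality of $u$ gives $\xi\sum_ep_e\exp d(v_e,u)<1+2^{-L}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_{e\text{ leaving }u}p_e\,d(v_e,u)<-\ln(1+2^{-L})\le-2^{-L-1}.
\end{equation}

\medskip\noindent\emph{Step 2: comparison along the tree.} Use the tree of Proposition~\ref{prop:tree}(a). The \emph{path windows} of $u$ are the windows of the pairs (child, parent) on its path to the root. Given their values, let $\Phi(u)$ be the sum of $d$ over these pairs.

For a pair $(u,v)$ with lowest common ancestor $z$, move the first component up to $z$ one edge at a time, and then do the same with the second. This gives at most $2h+1$ \emph{intermediate pairs}, from $(u,v)$ to $(z,z)$. Suppose that a good assignment covers their windows and the path windows of $u$ and $v$. Apply (\ref{eq:tri}) at each move. All distances involved are at most $\rho(u,v)$, and the terms of $\Phi$ above $z$ cancel exactly. Hence
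\begin{equation}\label{eq:path}
|\Phi(u)-\Phi(v)-d(u,v)|\le4hE\rho(u,v).
\end{equation}

\medskip\noindent\emph{Step 3: guesses are close to the centre.} We claim that every good value of a window satisfies
\begin{equation}\label{eq:close}
|d(u,v)|\le20hn^2E\rho(u,v).
\end{equation}
Suppose that a good assignment $\sigma_0$ to one window violates this bound. Name the two distinct members of its pair $r$ and $s$, in such a way that either $d(s,r)<-20hn^2E\rho(s,r)$ or $d(r,s)>20hn^2E\rho(s,r)$.

A \emph{station} consists of a node $u\in C$ and a good extension of $\sigma_0$ to just the path windows of $u$. Its \emph{height} is $\Phi(u)+16hE\,t^r(u)$. Stations exist, and there are finitely many. Take one of least height, at a node $u$. We choose a node $v$ as follows.

If $u=r$, let $v=s$. If $u\ne r$, extend the assignment to the windows of the pairs $(v_e,u)$. By (\ref{eq:jensen}) and Proposition~\ref{prop:tree}(b),
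\[
\sum_{e\text{ leaving }u}f_e\Bigl[d(v_e,u)+16hE\bigl(t^r(v_e)-t^r(u)\bigr)\Bigr]<-16hE.
\]
For one of the two arcs, the bracket is therefore less than $-8hE/f_e\le-4hE\rho(u,v_e)$. Let $v$ be the end of that arc.

In both cases, extend the assignment to the path windows of $v$. Extend it also to the intermediate pairs of the pair just used, which is the pair of $\sigma_0$ if $u=r$ and is $(v,u)$ otherwise. In total we have assigned at most $1+h+2+h+(2h+1)=W$ unknowns. Restricting to $\sigma_0$ and the path windows of $v$ gives a new station.

If $u\ne r$, then (\ref{eq:path}) and the bound on the bracket show that the new station is strictly lower. If $u=r$, the height changes by less than
\[
(-20hn^2+4h+16hn^2)\,E\rho(s,r)\le0.
\]
Both cases contradict minimality, which proves (\ref{eq:close}).

\medskip\noindent\emph{Step 4: the next round.} Suppose that $j$ is not the last round. Consider a good assignment to the window of $(u,v)$ at position $k-1$ and to one digit $\delta_i(u,v)$ with $i\ge k-1$. Extend it to the window at position $k$, with guess $y$, and to $\delta_{k-1}(u,v)$. Put $y'=y+2^{k-1}\delta_{k-1}(u,v)$.

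By $(A_j)$, every good extension assigns the digits from $k-1$ upward as in $y'$. Extending to one digit at a time shows that the window at $k-1$ matches $y'$. By (\ref{eq:close}),
\[
|y'-\ln(a_u/a_v)|\le(20hn^2+\tfrac12)\,2^k<2^{k+\kappa-2}.
\]
So $y'$ is the guess in round $j-1$, and $(A_{j-1})$ follows.

\medskip
In the last round every guess has $|d(u,v)|\le2^{j+L+\kappa-1}=2^{-L-1}$. Extend the empty assignment to the windows in (\ref{eq:jensen}), for any $u\in C$. That inequality cannot hold, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix an additive program. For every universe of bit size $N$ and every Boolean atom, a Horn rewriting of size $N^{O(\log N)}$ can be constructed in time $N^{O(\log N)}$. The iteration of the original program need not terminate, and its costs need not be bounded.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:horn} supplies the hypothesis of Proposition~\ref{prop:reduce}.
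\end{proof}

\section{Hard Databases}\label{sec:lower}

The logarithm in Theorem~\ref{thm:upper} is the depth of a tree of time scales. We now build a Markov chain whose time scales form a complete binary tree, and show that the logarithm cannot be avoided. Notation is local to this section. Let $h$ be a large multiple of $24$, and put
\[
n=2^h,\qquad K=2^{h^2},\qquad Q=K^{h+1},\qquad M=n^{15},\qquad p_\ell=K^{\ell-h-1}.
\]

A \emph{state} $s=(u,\ell)$ consists of a \emph{vertex} $u\in\{0,1\}^h$ and a \emph{level} $\ell\in\{1,\dots,h\}$. Let $u^\ell$ be $u$ with bit $\ell$ flipped. From $s$ the chain moves with probability $p_\ell$ to $s^*=(u^\ell,1)$. Otherwise it moves to $s^+=(u,\ell+1)$, where level $h+1$ means level $1$. For a vector $z$ on the states, write
\[
\Lambda_s(z)=z_s-(1-p_\ell)z_{s^+}-p_\ell z_{s^*}.
\]

We define a universe $U_h$ for Example~\ref{ex:mdp}. It has nodes $X_{s,i}$ for all states $s$ and all $i\in[M]=\{1,\dots,M\}$. For each $s=(u,\ell)$ and each $(i,i',i'')\in[M]^3$ it has a \emph{track} of fresh nodes $C_0,\dots,C_m$, where $2^m=8QK^h$. With $\epsilon=1/(8Q)$, the actions of the track express the rules
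\begin{align*}
C_0&\ge(1-\epsilon)\bigl((1-p_\ell)X_{s^+,i}+p_\ell X_{s^*,i'}\bigr),\\
C_{j+1}&\ge C_j+\beta\,2^jK^{-h}\qquad(0\le j<m,\ \beta\in\{0,1\}),\\
X_{s,i}&\ge C_m.
\end{align*}
A start node has an action of reward $0$ to each $X_{s,i}$. It carries the only target, $32Q^2+4Q$. All numbers have $O(h^3)$ bits, and the size $N$ of $U_h$ satisfies $n\le N\le n^{47}$.

We call the actions in the middle line \emph{links}. All other facts will be present in every database that we use. Let $c$ be a multiple of $K^{-h}$ with $|c|<4Q$. To \emph{write $c$ on a track} is to include, for each $j$, just the link whose $\beta$ is bit $j$ of $K^h(c+4Q)$. The track then pays $c+4Q$.

Our databases are described in \emph{blocks}. There is a block for each vertex $u$, whose $h$ coordinates correspond to the states $(u,\ell)$. There is also a block $[s]$ for each state $s$. Each block $v$ has two finite ranges:
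\begin{align*}
A_u&=\{0,\dots,Q-1\}^h, & B_u&=\{-Q,\dots,2Q-1\}^h,\\
A_{[s]}&=[-2,-1)\cap K^{-h}\mathbb Z, & B_{[s]}&=[0,21)\cap K^{-h}\mathbb Z.
\end{align*}
There are at most $n^2$ blocks, and $|B_v|\le n^2|A_v|$ for each of them.

\begin{definition}[Rows and columns]
A \emph{row} $x$ chooses $i_v\in[M]$ and $a_v\in A_v$ for each block $v$. For each $s=(u,\ell)$, its database $D^x$ has $\Lambda_s(a)-a_{[s]}$ written on the track $(i_u,i_{u^\ell},i_{[s]})$ of $s$. It has no other links.

A \emph{column} $y$ chooses $b_{v,i}\in B_v$ for each block $v$ and each $i\in[M]$. Its database $D_y$ has $\Lambda_s(b)-b_{[s],i''}$ written on every track $(i,i',i'')$ of every $s=(u,\ell)$. Here $\Lambda_s(b)$ is evaluated on $b_{u,i}$ and $b_{u^\ell,i'}$.

The \emph{difference} $z(x,y)$ has the value $z_v=b_{v,i_v}-a_v$ on block $v$.
\end{definition}

\begin{proposition}\label{prop:rows}
Example~\ref{ex:mdp} accepts every $D^x$ and rejects every $D_y$. If $z=z(x,y)$ satisfies $\Lambda_s(z)=z_{[s]}$, then no link on a track of $s$ belongs to $D^x\setminus D_y$.
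\end{proposition}

\begin{proof}
Let $P$ be the transition matrix of the chain, so that $\Lambda(z)=z-Pz$. On $D^x$, the suprema $V_s$ of the costs of the nodes $X_{s,i_u}$ satisfy
\[
V\ge(1-\epsilon)PV+\Lambda(a)+4Q+1.
\]
The vector $a+(4Q+1)/\epsilon-Q$ satisfies the reverse inequality, because $Pa\le Q$. Since $(1-\epsilon)P$ is a monotone contraction, $V$ dominates that vector. Hence $V\ge32Q^2+7Q$.

On $D_y$, give $X_{s,i}$ the value of the corresponding coordinate of $b_{u,i}$ plus $4Q/\epsilon+Q$. Give the track nodes the values that their rules prescribe. Each track pays at most $\Lambda_s(b)+4Q$, and all entries of $b$ are at least $-Q$. So these non-negative values satisfy all rules of the tracks. The cost of the start node is therefore at most $32Q^2+3Q$.

Finally, $D^x$ uses only one track of $s$. The numbers that $D_y$ and $D^x$ write on it differ by $\Lambda_s(z)-z_{[s]}$.
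\end{proof}

No vector has $\Lambda_s(z)>0$ for all $s$, as its smallest entry shows. Nevertheless, we can maintain this inequality for a long time on a changing set of $h/4$ vertices.

\begin{definition}[Configurations]
A \emph{configuration} holds at most $h/4$ vertices. Each held vertex $u$ has an integer $Z_u$ and a set $H_u$ of $h/4$ levels. Configurations arise from the empty one by deletions and insertions, and the \emph{age} of a configuration is the number of insertions made.

A vertex $v$ is inserted as follows. The set $H_v$ is any set of $h/4$ levels that includes each level at which $v$ first differs from a held vertex. If no vertex is held, then $Z_v=0$. Otherwise, choose a held vertex $u$ whose first difference from $v$ is at the largest level $\ell$, and put $Z_v=Z_u-8/p_\ell$.
\end{definition}

A configuration gives values to some blocks. For a held vertex $u$, put $z_{(u,1)}=Z_u$. For $s=(u,\ell)$, let $z_s-z_{s^+}$ be $12$ if $\ell\in H_u$ and $-4$ otherwise. These differences sum to zero around the $h$ levels, so the definition is consistent. If $u$ and $u^\ell$ are both held, put $z_{[s]}=\Lambda_s(z)$. Thus the value of a block depends on at most two \emph{underlying} vertices, and does not change while they are held.

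\begin{proposition}\label{prop:config}
(a) In a configuration of age at most $K/9$, every block $v$ that has a value satisfies $A_v+z_v\subseteq B_v$.

(b) The configurations obtained from a fixed one by insertions alone give any one block at most $n^8$ different values.
\end{proposition}

\begin{proof}
(a) We prove an invariant for age $t\le K/9$. If held vertices $u$ and $u'$ first differ at level $\ell$, then $p_\ell(Z_u-Z_{u'})$ is within $9t/K$ of $8$ or of $-8$, and the second case occurs only if $\ell\in H_u$.

Deletions preserve this. Suppose that $v$ is inserted using $u$ and $\ell$, and that a held vertex $u'$ first differs from $v$ at level $\ell'\le\ell$.
\begin{itemize}
\item If $\ell'=\ell$, then $u'$ and $u$ agree up to and including level $\ell$. Hence $p_\ell|Z_{u'}-Z_u|\le9/K$, and $p_\ell(Z_{u'}-Z_v)$ is within $9/K$ of $8$.
\item If $\ell'<\ell$, then $u'$ first differs from $u$ at $\ell'$. The number $p_{\ell'}(Z_{u'}-Z_v)$ is within $8/K$ of $p_{\ell'}(Z_{u'}-Z_u)$.
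\end{itemize}
This proves the invariant for the pair $(u',v)$. It follows for $(v,u')$ because $\ell'\in H_v$.

We have $|Z_u|\le8tK^h$ and $|z_{(u,\ell)}-Z_u|\le3h$. So the coordinates of $z_u$ are integers of absolute value at most $Q$, as required. For a block $[s]$, write
\[
\Lambda_s(z)=(z_s-z_{s^+})+p_\ell(z_{s^+}-z_{s^*}).
\]
By the invariant, this is within $2$ of $-4+8$, of $12-8$, or of $12+8$. It is thus a multiple of $K^{-h}$ in $[2,22]$, which gives the inclusion.

(b) Every $Z_v$ is obtained from $0$ or from an old value by subtracting at most $h$ terms $8/p_\ell$. There are at most $n$ starting values, at most $\binom{2h}{h}\le n^2$ multisets of terms, and at most $n$ sets $H_v$. So a vertex has at most $n^4$ values, and a block $[s]$ at most $n^8$.
\end{proof}

\subsection{From Configurations to Circuits}

A \emph{partial row} $\alpha$ specifies $(i_v,a_v)$ on some set of blocks, and $|\alpha|$ is their number. Its \emph{weight} is the product of $n/(M|A_v|)$ over those blocks. Densities of sets of rows and columns refer to the uniform distributions.

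\begin{definition}[Spread sets]
A nonempty set $X$ of rows is \emph{$\alpha$-spread} if all its members extend $\alpha$ and, for each partial row $\alpha'$ on other blocks, the fraction of $X$ that extends $\alpha'$ is at most the weight of $\alpha'$.
\end{definition}

\begin{proposition}\label{prop:spread}
(a) Every set of rows of density at least $n^{-w}$ contains an $\alpha$-spread set for some $\alpha$ with $|\alpha|\le w$.

(b) Let $X$ be $\alpha$-spread, and let $F\ne\emptyset$ be the set of blocks outside $\alpha$. For $v\in F$, let $T_v$ be a set of at most $n^9$ values with $A_v+T_v\subseteq B_v$. Choose any $\tau^x\in\prod_{v\in F}T_v$ for each $x\in X$. Then every set of columns of density greater than $e^{-n/4}$ contains a column $y$ such that $z(x,y)$ agrees with $\tau^x$ on $F$ for some $x\in X$.
\end{proposition}

\begin{proof}
(a) Choose a maximal $\alpha$ such that the fraction of the set extending $\alpha$ is at least the weight of $\alpha$. The empty partial row qualifies. The density bound forces $|\alpha|\le w$. By maximality, the rows of the set that extend $\alpha$ are $\alpha$-spread.

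(b) Say that $x$ \emph{requests} the cells $(v,i_v,a_v+\tau^x_v)$ for $v\in F$. A random column \emph{supplies} the cells $(v,i,b_{v,i})$. We bound the probability that no row receives all its requests.

Compare this with a second model, which supplies each cell $(v,i,b)$ independently with probability $1/|B_v|$. Pass from the first model to the second one pair $(v,i)$ at a time, and condition on all the other pairs. Each row requests at most one cell of $(v,i)$. So either success is already certain, or it occurs exactly when a cell is supplied from some set $T\subseteq B_v$. This has probability $|T|/|B_v|$ in the first model and at most that in the second. It therefore suffices to bound the failure probability in the second model.

We use the following inequality of Janson (1990). Consider an indexed family of nonempty sets of independently supplied cells. Let $\mu$ be the expected number of fully supplied members. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members including the diagonal, of the probability that both are supplied. Then the probability that no member is supplied is at most $\exp(-\mu^2/(2\bar\Delta))$.

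Here $\mu=|X|\prod_{v\in F}|B_v|^{-1}$. Fix $x$ and $J\subseteq F$. By spreadness, the fraction of rows that request the same cells as $x$ on $J$ is at most $\prod_{v\in J}n^{10}/(M|A_v|)$. Hence
\[
\frac{\bar\Delta}{\mu^2}\le\sum_{\emptyset\ne J\subseteq F}\ \prod_{v\in J}\frac{n^{10}|B_v|}{M|A_v|}\le(1+n^{-3})^{n^2}-1\le\frac2n.
\]
The failure probability is at most $e^{-n/4}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all large multiples $h$ of $24$, every monotone real circuit for $\tt accept$ in Example~\ref{ex:mdp} over $U_h$ has more than $2^{h^2/24-1}=N^{\Omega(\log N)}$ gates. Every Horn rewriting therefore has size $N^{\Omega(\log N)}$.
\end{theorem}

\begin{proof}
Put $w=h/24$. Suppose that the circuit has $S\le n^w/2$ gates, inputs included. Number them $1,\dots,S$ in topological order, with the output last. Write $g(x)$ and $g(y)$ for the values of gate $g$ on $D^x$ and $D_y$. Say that $g$ \emph{separates} $(x,y)$ if $g(x)>g(y)$. By monotonicity, if an inner gate separates a pair, then so does one of its predecessors.

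\medskip\noindent\emph{Removing rows.} Let $R_0$ be the set of all rows. Given $R_{g-1}$ and $\alpha$ with $|\alpha|\le w$, let $\theta(g,\alpha)$ be the maximum of $\min_{x\in X}g(x)$ over the $\alpha$-spread sets $X\subseteq R_{g-1}$. It is $-\infty$ if there is no such set. Let $R_g$ consist of the rows $x\in R_{g-1}$ that extend some $\alpha$ with $\theta(g,\alpha)\ge g(x)$.

The set $R_{g-1}\setminus R_g$ has density less than $n^{-w}$. Otherwise it would contain a spread set, by Proposition~\ref{prop:spread}(a), and a member of that set minimizing $g$ would belong to $R_g$. Hence $R_{S-1}$ has density at least $1/2$. It is therefore $\emptyset$-spread, and $\theta(S,\emptyset)=1$.

\medskip\noindent\emph{Removing columns.} Let $\zeta$ assign values to the blocks of $\alpha$. Let $Y(g,\alpha,\zeta)$ be the set of remaining columns $y$ such that $g(y)<\theta(g,\alpha)$ and the difference of $\alpha$ and $y$ on those blocks is $\zeta$. As long as one of these sets is nonempty and has density less than $e^{-n/5}$, remove its columns.

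Each triple causes at most one removal. Only $2^{O(h^5)}$ triples can give a nonempty set, since $\log|B_v|=O(h^4)$. As $n=2^h$, some column survives. At the end, every nonempty $Y(g,\alpha,\zeta)$ has density at least $e^{-n/5}>e^{-n/4}$.

\medskip\noindent\emph{Descending through the circuit.} We maintain a gate $g$, a partial row $\alpha$ with $|\alpha|\le w$, and a configuration that holds exactly the vertices underlying the blocks of $\alpha$. With $\zeta$ denoting its values on those blocks, we require $Y(g,\alpha,\zeta)\ne\emptyset$. This is true at the output gate with everything else empty. Each step moves to an earlier gate and makes at most $h$ insertions, so all ages are at most $hS\le K/9$.

Let $X\subseteq R_{g-1}$ be an $\alpha$-spread set attaining $\theta(g,\alpha)$, and let $Y=Y(g,\alpha,\zeta)$. Then $g$ separates every pair in $X\times Y$.

Suppose first that $g$ has predecessors $g_1$ and $g_2$. Each $x\in X$ lies in $R_{g_1}$ and in $R_{g_2}$. So for $k=1,2$ it extends a partial row $\alpha_k^x$ with $\theta(g_k,\alpha_k^x)\ge g_k(x)$. Separately for each $x$, insert into the current configuration the missing vertices underlying $\alpha_1^x$ and $\alpha_2^x$. At most $6w=h/4$ vertices are then held.

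Let $\tau^x$ record the values of the extended configuration on the blocks outside $\alpha$. Where there is no value, use $0$ for a vertex block and $2$ for a block $[s]$. By Proposition~\ref{prop:config}, these vectors meet the hypotheses of Proposition~\ref{prop:spread}(b). We obtain $(x,y)\in X\times Y$ such that $z(x,y)$ agrees with the extended configuration of $x$. Some $g_k$ separates this pair, so
\[
g_k(y)<g_k(x)\le\theta(g_k,\alpha_k^x).
\]
We move to $g_k$ and $\alpha_k^x$, and delete the vertices that are no longer needed. The column $y$ shows that the requirement still holds.

Eventually $g$ is an input. Since it separates some pair, it is a link on a track of some state $s=(u,\ell)$. Insert $u$ and $u^\ell$ if they are missing, and apply Proposition~\ref{prop:spread}(b) once more. We obtain a pair separated by $g$ whose difference satisfies $z_{[s]}=\Lambda_s(z)$. This contradicts Proposition~\ref{prop:rows}.
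\end{proof}

Consider any Markov decision process with rational probabilities and non-negative rational rewards, in which one may stop at any time. Its optimal total rewards are the suprema of a ground additive program with one rule for each action. The universe $U_h$ describes such a process. So Theorems~\ref{thm:upper} and~\ref{thm:lower} show that comparing the optimal reward with a threshold, as a function of the available actions, has worst-case monotone complexity $N^{\Theta(\log N)}$. This holds for both Boolean and real gates.

\section{Limits of \prem{} Optimization}\label{sec:prem}

An optimizer need not eliminate the aggregates. It might try to speed up Example~\ref{ex:mdp} by adding predicates, by using min together with max, or by using products and rounding. None of this gives polynomial convergence.

Let $P'$ be a fixed positive program with at most one cost argument in each derived predicate, constrained by min or by max. Assume that the combined constraint $\gamma$ is \prem{} to its rules. Its interpreted goals are arbitrary, provided that given body atoms yield finitely many head costs. Further predicates may be defined by counting, or by summing non-negative costs constrained by max. We also allow auxiliary facts that depend on $h$ but not on the database.

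\begin{theorem}\label{thm:prem}
Suppose that instantiating all variables of $P'$ other than the derived costs gives a program of size $G$ over $U_h$. Suppose also that, for every $D\subseteq U_h$, the first $t$ steps of its constrained iteration derive $\tt accept$ exactly when Example~\ref{ex:mdp} does. Then $Gt\ge N^{\Omega(\log N)}$.
\end{theorem}

\begin{proof}
Represent each ground cost atom by its current cost, negated in the case of min, or by $-\infty$ if it has none. Order interpretations coordinatewise. If $I\le I'$, then $\gamma(I\cup I')=I'$. By \prem{} and positivity, the operator $T$ of the ordinary rules satisfies
\[
\gamma(T(I'))=\gamma(T(I\cup I'))\ge\gamma(T(I)).
\]
So one step of these rules is a monotone map.

Each coordinate of this map is a maximum of functions $\phi$, one for each ground rule, with at most $k$ arguments for a constant $k\ge2$. Replace $\phi(v)$ by the maximum of $\phi(v')$ over those tuples $v'\le v$ that occur in the first $t$ steps on some database. The new function is monotone. Since the whole step is monotone, its result is unchanged. Counts and sums are chains of binary additions. Only finitely many values occur, so infinite values can be replaced by reals in an order-preserving way.

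We obtain a circuit with $O(Gt)$ monotone real gates of fan-in $k$. Hrube\v s and Pudl\'ak (2018) proved that such a circuit of size $s$, computing a Boolean function of at most $N$ inputs, can be replaced by one of fan-in two and size $O(sN^{k-2})$. Theorem~\ref{thm:lower} now applies.
\end{proof}

\section{Related Work}\label{sec:related}

Ross and Sagiv (1992) gave a lattice semantics for monotonic aggregates, in which a fixpoint need not be reached in finitely many steps. The language studied here follows Mazuran et al.\ (2013) and the treatment of count and sum by Zaniolo et al.\ (2017). Kaminski et al.\ (2017) obtained polynomial evaluation for stable limit programs over the integers, where growing cycles diverge to infinity. Abo Khamis et al.\ (2022) characterized convergence over semirings through stability, and Frisk et al.\ (2026) bounded the number of iterations over stable commutative semirings. Those conditions exclude Example~\ref{ex:mdp}. Skvortsov et al.\ (2026) give a semantics to programs that converge only in the limit.

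Markov decision processes can be solved by linear programming (Puterman 1994). Hardness results are known for particular methods, such as policy iteration (Fearnley 2010) and value iteration (Balaji et al.\ 2019). Theorem~\ref{thm:lower} applies to every monotone circuit. Superpolynomial gaps between monotone and general computation go back to Razborov (1985) and Tardos (1988). Oliveira and Pudl\'ak (2017) showed such a gap for monotone functions defined by general linear programs.

The closest upper bound that we know is due to Beimel and Weinreb (2006), who built polynomial monotone circuits for a single weighted sum by reasoning about its digits. Our rules A--C are the standard local consistency program of Kolaitis and Vardi (1995) and Feder and Vardi (1998). Proposition~\ref{prop:tree} uses Kruskal's algorithm with union by size, and a form of the commute time identity (Aldous and Fill 2002). The decomposition of a chain by time scales goes back to Simon and Ando (1961).

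The last part of the lower bound follows the lifting method of Garg et al.\ (2018), with spread sets used as by Lovett et al.\ (2022). Trade-offs between width and depth were lifted to monotone circuits by de Rezende et al.\ (2025) and G\"o\"os et al.\ (2025), and our removal of rows and columns is modelled on this line of work. Equalities between long numbers were used as gadgets by de Rezende et al.\ (2020). What we add is the chain with its configurations, and the random shifts $a_v$. The shifts let polynomially many copies of a block hide a value from a superpolynomial range.

\section{Conclusion}\label{sec:conclusion}

For programs with max, count, sum, lower-bound comparisons and non-negative affine arithmetic, finite convergence is not needed for an exact monotonic evaluation of yes/no queries. Plain Horn clauses suffice, at a cost of $N^{O(\log N)}$. That cost is necessary in the worst case, and richer monotone arithmetic does not remove it. A system that wants polynomial time on all such programs must go beyond \prem{} iteration over single costs, for instance by calling a linear programming solver.

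The rewriting has large exponents and is not meant for direct implementation. Our upper bound does not cover min inside the recursion, negative constants, or products of two recursive costs.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abo Khamis, M., Ngo, H. Q., Pichler, R., Suciu, D., and Wang, Y. R. 2022. Convergence of Datalog over (pre-)semirings. In \emph{PODS}.
\item Aldous, D. and Fill, J. A. 2002. \emph{Reversible Markov Chains and Random Walks on Graphs}, Chapter 2. Unfinished monograph.
\item Balaji, N., Kiefer, S., Novotn\'y, P., P\'erez, G. A., and Shirmohammadi, M. 2019. On the complexity of value iteration. In \emph{ICALP}.
\item Beimel, A. and Weinreb, E. 2006. Monotone circuits for monotone weighted threshold functions. \emph{Inf. Process. Lett. 97}.
\item Das, A. and Zaniolo, C. 2019. A case for stale synchronous distributed model for declarative recursive computation. \emph{TPLP 19}.
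\item de Rezende, S. F., Fleming, N., Janett, D. A., Nordstr\"om, J., and Pang, S. 2025. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman. In \emph{STOC}.
\item de Rezende, S. F., Meir, O., Nordstr\"om, J., Pitassi, T., Robere, R., and Vinyals, M. 2020. Lifting with simple gadgets and applications to circuit and proof complexity. In \emph{FOCS}.
\item Fearnley, J. 2010. Exponential lower bounds for policy iteration. In \emph{ICALP}.
\item Feder, T. and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput. 28}.
\item Frisk, S., Im, S., Koutris, P., Moseley, B., Ngo, H., Pruhs, K., and Zhao, H. 2026. Optimal convergence of iterative methods for Datalog$^\circ$. arXiv:2610.04062.
\item Garg, A., G\"o\"os, M., Kamath, P., and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. In \emph{STOC}.
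\item G\"o\"os, M., Maystre, G., Risse, K., and Sokolov, D. 2025. Supercritical tradeoffs for monotone circuits. In \emph{STOC}.
\item Hrube\v s, P. and Pudl\'ak, P. 2018. A note on monotone real circuits. \emph{Inf. Process. Lett. 131}.
\item Janson, S. 1990. Poisson approximation for large deviations. \emph{Random Struct. Algorithms 1}.
\item Kaminski, M., Cuenca Grau, B., Kostylev, E. V., Motik, B., and Horrocks, I. 2017. Foundations of declarative data analysis using limit Datalog programs. In \emph{IJCAI}.
\item Kolaitis, P. G. and Vardi, M. Y. 1995. On the expressive power of Datalog: tools and a case study. \emph{J. Comput. Syst. Sci. 51}.
\item Lovett, S., Meka, R., Mertz, I., Pitassi, T., and Zhang, J. 2022. Lifting with sunflowers. In \emph{ITCS}.
\item Mazuran, M., Serra, E., and Zaniolo, C. 2013. Extending the power of Datalog recursion. \emph{VLDB J. 22}.
\item Oliveira, M. de O. and Pudl\'ak, P. 2017. Representations of monotone Boolean functions by linear programs. In \emph{CCC}.
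\item Pudl\'ak, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symb. Log. 62}.
\item Puterman, M. L. 1994. \emph{Markov Decision Processes}. Wiley.
\item Razborov, A. A. 1985. Lower bounds on monotone complexity of the logical permanent. \emph{Math. Notes 37}.
\item Ross, K. A. and Sagiv, Y. 1992. Monotonic aggregation in deductive databases. In \emph{PODS}.
\item Simon, H. A. and Ando, A. 1961. Aggregation of variables in dynamic systems. \emph{Econometrica 29}.
\item Skvortsov, E., Xia, Y., Garg, O., Bowers, S., and Lud\"ascher, B. 2026. Diamonds are forever: stabilization semantics for unrestricted aggregation and recursion in Logica. arXiv:2606.02926.
\item Tardos, \'E. 1988. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica 8}.
\item Zaniolo, C., Yang, M., Interlandi, M., Das, A., Shkapsky, A., and Condie, T. 2017. Fixpoint semantics and optimization of recursive Datalog programs with aggregates. \emph{TPLP 17}. arXiv:1707.05681.
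\end{list}

\end{document}
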